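# The Price of Conservative Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic PPO (OPPO; Cai et al., 2020) pairs an optimistic critic with a slowly moving softmax policy. It attains $\tilde O(\sqrt K)$ regret over $K$ episodes of a linear mixture MDP with adversarial rewards. We show that beyond linear models the policy update itself can be the obstacle, whatever the critic. We construct a class of MDPs with two actions and horizon $H=O(\log K)$ in which $\tilde O(\sqrt K)$ regret is attainable against adaptive rewards. On this class, every agent that uses the update and stepsize of OPPO has regret $\Omega(K^{5/6})$ for a single known reward, and $\Omega(K)$ against adaptive rewards. We give the rates for every stepsize $\alpha$ and prove that, up to factors polynomial in $H$, they are the worst possible for a two-action class that admits $\sqrt K$-regret. In particular, preserving $\sqrt K$-regret in general requires $\alpha H\ge(1-o(1))\log K$.

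## 1 Introduction

Most provably efficient policy optimization algorithms have two parts. A critic estimates action values and adds a bonus for exploration. An actor reweights the current policy at every state by the exponential of the critic, with a small stepsize. Cai et al. (2020) analyzed this design in linear mixture MDPs and proved $\sqrt K$-regret, even for rewards that react to past trajectories.

Two remarks in their paper suggest a much wider scope. First, their regret decomposition does not use linearity, so their guarantee extends to any model for which a good enough critic can be built. Second, they ask whether a "conservatively" greedy update needs more samples than a "fully" greedy one, and find that in the linear setting both achieve the optimal order in $K$. One might therefore expect that, whenever a class of MDPs can be learned at all, it only remains to design the right critic. This leads to the following question.

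<p align="center"><i>If a class of MDPs admits √K-regret, how much regret can a conservative policy update be forced to suffer, even with the best critic?</i></p>

We determine the answer for two actions, up to factors polynomial in the horizon. The critic may be randomized, computationally unbounded, and tailored to the class. The resulting rates are as follows.

| Scaled stepsize $\alpha H$ | Stationary or oblivious rewards | Adaptive rewards |
|---|---|---|
| Order $K^{-1/2}$, as in OPPO | $K^{5/6}$ | $K$ |
| Constant | $K^{2/3}$ | $K$ |
| $\kappa\log K$ with $0<\kappa<1$ | $K^{2/3-\kappa/6}$ | $K^{1-\kappa/2}$ |
| At least $\log K$ | $K^{1/2}$ | $K^{1/2}$ |

One explicit class gives all the lower bounds, and a black-box reduction matches them for every class. If the critic is a deterministic function of the history, as it is in OPPO, adaptive rewards force linear regret for every stepsize. Thus conservative updates can be polynomially less sample-efficient than greedy ones. They can also destroy the robustness to adversarial rewards that they provide in the linear setting.

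### 1.1 Related Work

Exponential weights at each state go back to Even-Dar et al. (2009). Since Cai et al. (2020), this approach has been sharpened for linear mixture MDPs (He et al., 2022), made rate-optimal for linear MDPs (Sherman et al., 2024), and extended to critics of bounded eluder dimension (Feng et al., 2021; Liu et al., 2023). Recent tabular work improves its dependence on $H$ (Li and Tsuchiya, 2026; Schlisselberg et al., 2026). On the negative side, Agarwal et al. (2021) and Li et al. (2021) exhibit MDPs that are hard for particular policy gradient methods. To our knowledge, no earlier lower bound separates the regret exponent of this update, over all critics, from the minimax exponent.

Our proofs build on three further lines of work.

- **Rich observations.** A large random observation map can make an MDP look partially observed, as in the lower bounds of Sekhari et al. (2021). The limitations of memoryless policies under partial observability are classical (Singh et al., 1994). We use these ideas to make intermediate policies costly.
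- **Switching costs.** The rate $K^{2/3}D^{1/3}$ is that of adversarial bandits with switching cost $D$ (Dekel et al., 2014), and our reduction adapts the batching of Arora et al. (2012). Stationary multi-armed bandits need very few switches (Cesa-Bianchi et al., 2013). Our class forces polynomially many switches for one known reward, while remaining learnable for all reward sequences.
- **General transition classes.** Liu et al. (2025) handle adversarial rewards by running one policy optimizer per candidate model, and our Algorithm 1 shares this architecture. Their model-based bound scales with the log-cardinality of the class, which is exponential in $H$ here, so we need a different analysis.

### 1.2 Notation

We write $[n]=\{1,\ldots,n\}$, $\mathcal Z=\mathbb F_2^m$, and $N=2^m$. The inner product $\langle z,u\rangle$ on $\mathcal Z$ is taken modulo two. The Fourier coefficients of $g:\mathcal Z\to[-1,1]$ and Parseval's bound are

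$$
\tilde g(z)=\frac1N\sum_{u\in\mathcal Z}g(u)(-1)^{\langle z,u\rangle},\qquad \sum_{z\in\mathcal Z}\tilde g(z)^2\le1. \tag{1.1}
$$

Logarithms are natural.

## 2 Preliminaries

### 2.1 MDPs with Adversarial Rewards

We consider episodic MDPs with a finite state space $\mathcal S$, actions $\mathcal A=\{0,1\}$, horizon $H$, and a fixed initial state. The transition kernel is a fixed, unknown member of a known class $\mathfrak P$. For a Markov policy $\pi$ and a reward $r=\{r_h:\mathcal S\times\mathcal A\to[0,1]\}_{h=1}^H$, let $V(\pi,r)$ be the expected total reward.

In episode $k\in[K]$, the agent selects a Markov policy $\pi^k$, possibly at random, and the adversary simultaneously selects $r^k$. The agent then observes a trajectory of $\pi^k$ and the whole function $r^k$. Its regret is

$$
\mathrm{Regret}(K)=\max_\pi\sum_{k=1}^K\bigl(V(\pi,r^k)-V(\pi^k,r^k)\bigr).
$$

The adversary may know the kernel and the agent's algorithm. It is *stationary* if all $r^k$ are equal, and *oblivious* if it fixes them in advance. It is *adaptive* if $r^k$ may depend on earlier policies and trajectories and on the adversary's own randomness. The adversaries in our lower bounds look only at earlier trajectories, so they are admissible in the protocol of Cai et al. (2020).

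### 2.2 Conservative Agents

**Definition 2.1 (Conservative Agent).** An agent is *$\alpha$-conservative* if $\pi^0$ is uniform and

$$
\pi_h^k(\cdot\mid x)\propto\pi_h^{k-1}(\cdot\mid x)\exp\bigl(\alpha Q_h^{k-1}(x,\cdot)\bigr) \tag{2.1}
$$

for all $k,h,x$. Here the critic $Q_h^{k-1}:\mathcal S\times\mathcal A\to[0,H]$ is an arbitrary function of the first $k-1$ episodes and of private randomness.

OPPO is such an agent, with $\alpha H=\sqrt{2\log 2/K}$. Define

$$
\gamma=\alpha H,\qquad D=\frac1{e^{\gamma/2}-1}.
$$

Condition (2.1) says exactly that every logit $\log\bigl(\pi_h^k(1\mid x)/\pi_h^k(0\mid x)\bigr)$ changes by at most $\gamma$ per episode. The quantity $D$ will measure the cost of reversing a decision under this constraint. Our two rates are

$$
\Phi=\min\bigl\{K,\max\{\sqrt K,\,K^{2/3}D^{1/3}\}\bigr\},\qquad
\Psi=\min\bigl\{K,\max\{\sqrt K,\,KD\}\bigr\}.
$$

For the stepsize of OPPO, $D$ is of order $\sqrt K$.

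## 3 Construction and Theory

### 3.1 The Password Class

Fix $m\ge50$ and let $H=2m+1$. A kernel in the class $\mathfrak P_m$ is specified by arbitrary hidden functions

$$
t_1,\ldots,t_m:\mathcal Z\to\mathcal Z,\qquad s:\mathcal Z\to\mathbb F_2.
$$

We call $t_1,\ldots,t_m$ the *pads*. An episode has three stages.

**Writing Stage.** At steps $1,\ldots,m$, the state is the string of earlier actions. These $m$ actions form a *password* $z\in\mathcal Z$.

**Checking Stage.** At step $m+j$, for $j\in[m]$, the state is

$$
\bigl(u_j,\ z+t_j(u_j),\ b_j\bigr),
$$

where $u_j$ is a fresh uniform element of $\mathcal Z$. The flag starts at $b_1=1$ and evolves as

$$
b_{j+1}=b_j\cdot\mathbf 1\{a_{m+j}=\langle z,u_j\rangle\}.
$$

The episode *passes* if $b_{m+1}=1$.

**Final Stage.** If the episode passes, the state at step $H$ is $(u,\ s(z)+\langle z,u\rangle)$ for a fresh uniform $u$. Otherwise it is $\bot$.

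Given the pads, each checking state determines $z$. Hence this is a fully observed MDP, with $2mN^2+3N$ states. Since the agent knows what it wrote, every episode reveals $t_j(u_j)$ for each $j$. Only a passing episode reveals $s(z)$.

### 3.2 A Mixture of Actors

We first describe an unrestricted agent for $\mathfrak P_m$. A *hypothesis* is a pair $e=(z,\sigma)\in\mathcal Z\times\mathbb F_2$. It is *true* if $\sigma=s(z)$.

Let $\mathcal M_e$ be the MDP obtained from the true one by using $z$ as the password in all transitions from step $m$ onward, whatever the current state, and by using $\sigma$ in place of $s(z)$. Let $\hat{\mathcal M}_e^k$ be the same MDP with $u_1,\ldots,u_m$ frozen at their values $u_1^k,\ldots,u_m^k$ in episode $k$. The agent can construct $\hat{\mathcal M}_e^k$ for every $e$ once that episode ends.

> **Algorithm 1 (Mixture of Actors)**
>
> 1. Set $\eta=1/(H\sqrt K)$. Let all $2N$ hypotheses be active. For $e=(z,\sigma)$, let $\pi_e^1$ write $z$ and act uniformly afterward.
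> 2. **For** $k=1,\ldots,K$ **do**
>    1. Set $p_k(e)\propto\exp(\eta\sum_{i<k}\hat V_e^i)$ for active $e$, and $p_k(e)=0$ otherwise.
>    2. Draw $e_k\sim p_k$ and play $\pi^k=\pi_{e_k}^k$.
>    3. For every $e$, compute the Q-function $\hat Q_e^k$ and the initial value $\hat V_e^k$ of $\pi_e^k$ in $\hat{\mathcal M}_e^k$ under $r^k$.
>    4. For every $e$ and $h>m$, set $\pi_{e,h}^{k+1}\propto\pi_{e,h}^k\exp(\eta\hat Q_{e,h}^k)$.
>    5. If the episode passes and shows that $e_k$ is false, deactivate $e_k$.

Each actor moves slowly, but the policy that is played may change completely between episodes.

### 3.3 Regret Analysis

**Theorem 3.1 (Unrestricted Regret).** For every $K$, every kernel in $\mathfrak P_m$, and every adaptive adversary, Algorithm 1 satisfies

$$
\mathbb E[\mathrm{Regret}(K)]\le3H^{5/2}\sqrt K.
$$

*Proof.* See Appendix C. ∎

Our main result shows that a conservative agent cannot approach this guarantee unless its stepsize is large.

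**Theorem 3.2 (Price of Conservative Updates).** Let $m\ge50$, $K\le2^{m/20}$, $\alpha>0$, and $c=10^{-5}$.

1. There is a fixed reward, which may be given to the agent in advance, under which every $\alpha$-conservative agent has $\mathbb E[\mathrm{Regret}(K)]\ge c\,\Phi$ for some kernel in $\mathfrak P_m$.
2. There is an adaptive adversary against which every $\alpha$-conservative agent has $\mathbb E[\mathrm{Regret}(K)]\ge c\,\Psi$ for some kernel in $\mathfrak P_m$.
3. Suppose that $\pi^k$ is a deterministic function of the earlier trajectories and rewards. Then, with no restriction on the update, some adaptive adversary and some kernel in $\mathfrak P_m$ force $\mathbb E[\mathrm{Regret}(K)]\ge K/2$.

*Proof.* Section 4 outlines the argument and Appendix B completes it. ∎

Taking $m=\max\{50,\lceil20\log_2K\rceil\}$ gives $H=O(\log K)$, so Theorem 3.1 is then an $\tilde O(\sqrt K)$ bound. The next theorem shows that the lower bounds cannot be raised by choosing another class.

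**Theorem 3.3 (Matching Upper Bound).** Fix any class $\mathfrak P$ with two actions and one of the three adversary types. Suppose that for each $n\le K$ some agent has expected regret at most $B\sqrt n$ over $n$ episodes, for all kernels in $\mathfrak P$ and all adversaries of that type. Then for every $\alpha>0$, some $\alpha$-conservative agent satisfies

$$
\mathbb E[\mathrm{Regret}(K)]\le(2B+8H^2)\cdot
\begin{cases}\Phi&\text{for the stationary or oblivious type},\\ \Psi&\text{for the adaptive type}.\end{cases}
$$

*Proof.* See Appendix D. ∎

A small ensemble of conservative actors does not remove the obstacle either.

**Proposition 3.4 (Ensembles).** Under the conditions of Theorem 3.2, suppose that an agent maintains $M$ policy sequences as in Definition 2.1 and plays one of the $M$ current policies in each episode. Its worst-case expected regret on $\mathfrak P_m$ is at least $c\min\{K,\sqrt{K/(M\gamma)}\}$ for stationary rewards. If $M\gamma\le1/2$, it is at least $K/5$ for adaptive rewards.

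*Proof.* See Appendix B. ∎

**Discussion of Mechanisms.** For each password, the agent knows a Markov policy that passes surely: write $z$ and answer $\langle z,u\rangle$. Drawing one of these policies at random also passes surely. A single Markov policy with the same occupancy measure exists, but it must read the password from the state, which requires the pads. Without them, any gradual path between two good policies runs through bad ones. The stepsize therefore creates a switching cost of order $D$.

This cost matters only if many switches are needed. By (1.1), a reward can spread its sensitivity to $s$ over $n$ passwords, with an effect of order $n^{-1/2}$ on each. An unrestricted agent tests all of them at a total cost of order $\sqrt n$. A conservative agent pays order $nD$ for the same tests, or $K/\sqrt n$ for skipping them. Balancing the last two gives $K^{2/3}D^{1/3}$. The same bound (1.1) keeps the class easy for Algorithm 1 under every reward sequence.

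These results limit the reach of the regret decomposition of Cai et al. (2020). With their stepsize, its mirror descent term is $O(H^2\sqrt K)$ and its martingale term has mean zero. On $\mathfrak P_m$, the remaining model prediction term thus has worst-case expectation at least $\Omega(K^{5/6})-O(H^2\sqrt K)$ for every critic to which the decomposition applies. Their theorem is not contradicted, since the tabular embedding of $\mathfrak P_m$ has dimension larger than $K$. However, no redesign of the critic can replace that dimension by the actual difficulty of the class.

## 4 Proof Sketch

Throughout this section and Appendices A and B, we assume $m\ge50$ and $K\le2^{m/20}$.

### 4.1 Hiding the Password

Define the *blind process* by replacing the second coordinate of each checking state with a fresh uniform element of $\mathcal Z$. The flags and the final state are still generated from the written password.

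**Lemma 4.1 (Coupling).** Fix $s$ and draw all pad values independently and uniformly. Fix an agent and an adversary that does not use the pads and pays at most $2$ per episode. Then the expected total rewards collected in the true and blind processes differ by at most $10^{-10}$.

*Proof.* See Appendix A.1. ∎

For a Markov policy $\pi$, let $(j,u,y)$ be uniform on $[m]\times\mathcal Z\times\mathcal Z$ and define

$$
\rho(\pi,z)=\mathbb E\bigl[\pi_{m+j}(\langle z,u\rangle\mid u,y,1)\bigr],\qquad
\nu(\pi)=\mathbb E\Bigl[\min_{a\in\mathcal A}\pi_{m+j}(a\mid u,y,1)\Bigr].
$$

We say that $\pi$ *favors* $z$ if $\rho(\pi,z)\ge19/20$. The quantity $\nu(\pi)$ measures how undecided $\pi$ is during the checks.

**Lemma 4.2 (Favored Passwords).**

1. In the blind process, given that $\pi$ writes $z$, the episode passes with probability at most $\rho(\pi,z)^m\le1-\nu(\pi)$.
2. Suppose that $\pi$ favors $z$ and $\pi'$ favors $z'\ne z$. Then, for at least one tenth of the triples $(j,u,y)$, some action at state $(u,y,1)$ of step $m+j$ has probability at least $3/4$ under $\pi$ and at most $1/4$ under $\pi'$. In particular, a policy favors at most one password.

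*Proof.* See Appendix A.2. ∎

### 4.2 The Cost of a New Password

Let $G_k$ be the number of distinct passwords with which the agent passes in the first $k$ episodes. Let $\mathcal E$ be the event that every passing episode uses a password favored by that episode's policy.

**Lemma 4.3 (Exploration Cost).** In the blind process, $\mathbb P(\mathcal E)\ge1/2$ for every agent. If the agent is $\alpha$-conservative, then on $\mathcal E$,

$$
\sum_{i=1}^k\nu(\pi^i)\ge\frac D{160}\,(G_k-1)\qquad\text{for all }k\in[K].
$$

*Proof.* See Appendix A.3. ∎

It remains to choose rewards that require many passwords. For part 1 of Theorem 3.2, we hide one slightly better password among $n$ candidates, using a function with a flat Fourier spectrum. For part 2, the adversary pays a bonus for unused passwords. For part 3, it withholds the bonus from the currently favored password.

## 5 Conclusion

We determined the worst-case price of the policy update of OPPO over two-action classes that admit $\sqrt K$-regret, for every stepsize and up to factors polynomial in $H$. With the original stepsize, the rate is $K^{5/6}$ for stationary rewards and $K$ for adaptive rewards, and no critic improves it.

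The lower bounds concern Markov policies whose movement is limited at every state, as in OPPO. They hold for up to exponentially many episodes in $H$, on a class built for the purpose. They do not cover policies with memory, or trust regions imposed only on average over visited states.

## A Proofs of Lemmas in Section 4

### A.1 Proof of Lemma 4.1

Sample each pad value when it is first needed. If $u_j^k$ has not previously appeared at check $j$, then $z+t_j(u_j^k)$ is uniform and independent of everything observed so far. Hence the two processes can be coupled to agree unless $u_j^k=u_j^{k'}$ for some $j$ and some $k\ne k'$.

This event has probability at most $mK^2/(2N)$. The total reward lies in $[0,2K]$, so the expectations differ by at most

$$
mK^3/N\le m\,2^{-0.85m}\le10^{-10}.\qquad∎
$$

### A.2 Proof of Lemma 4.2

In the blind process, the pairs $(u,y)$ at different checks are independent and uniform. As $\pi$ is Markov, the probability of passing with $z$ is

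$$
\prod_{j=1}^m\mathbb E_{u,y}\bigl[\pi_{m+j}(\langle z,u\rangle\mid u,y,1)\bigr]\le\rho(\pi,z)^m,
$$

by the inequality of arithmetic and geometric means. Moreover, $\rho(\pi,z)^m\le\rho(\pi,z)\le1-\nu(\pi)$. This proves part 1.

If $\pi$ favors $z$, Markov's inequality shows that the action $\langle z,u\rangle$ has probability below $3/4$ on at most a fraction $(1/20)/(1/4)=1/5$ of the triples. The same holds for $\pi'$ and $z'$. Since $z\ne z'$, the actions $\langle z,u\rangle$ and $\langle z',u\rangle$ differ on exactly half of the triples. A fraction of at least $1/2-2/5=1/10$ remains, which proves part 2. ∎

### A.3 Proof of Lemma 4.3

By Lemma 4.2(1) and a union bound,

$$
\mathbb P(\mathcal E^c)\le K(19/20)^m\le2^{-0.024m}\le0.44. \tag{A.1}
$$

Now work on $\mathcal E$. Let $k_1<\cdots<k_{G_k}\le k$ be the episodes in which a password passes for the first time. The policies of episodes $k_l$ and $k_{l+1}$ favor different passwords. By Lemma 4.2(2), for at least one tenth of the triples, the logit travels between these episodes from at least $\log3$ to at most $-\log3$, or the reverse.

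At a state with logit $\theta$, the smaller action probability is $1/(1+e^{|\theta|})$. Applying Lemma E.1 to each such triple gives

$$
\sum_{i=k_l}^{k_{l+1}}\nu(\pi^i)\ge\frac1{10}\cdot\frac D8.
$$

Every episode belongs to at most two of these intervals. Summing over $l$ proves the claim. ∎

## B Proofs of Theorem 3.2 and Proposition 3.4

For each adversary below, the best total value in hindsight is a constant. We call this constant, minus the expected reward collected in the blind process, the *shortfall*. In the true process, $\mathbb E[V(\pi^k,r^k)]$ is the expected reward collected in episode $k$. By Lemma 4.1, the expected regret averaged over the pads is therefore at least the shortfall minus $10^{-10}$. Some kernel attains at least the average, so it suffices to bound the shortfall.

### B.1 Stationary Rewards

Let $n=4^\ell$ with $4\le n\le N$, and put $\varepsilon=n^{-1/2}$. Writing $u[i]$ for the coordinates of $u$, consider the bent function (Rothaus, 1976)

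$$
g(u)=(-1)^{u[1]u[2]+\cdots+u[2\ell-1]u[2\ell]}.
$$

For uniform bits $v,w$ and fixed bits $a,b$, we have $\mathbb E(-1)^{vw+av+bw}=(-1)^{ab}/2$. Hence $|\tilde g(z)|=\varepsilon$ on the set $\mathcal Z_0$ of $n$ passwords supported on the first $2\ell$ coordinates, and $\tilde g(z)=0$ elsewhere.

Give reward $\bigl(1+(-1)^vg(u)\bigr)/2$ at the final state $(u,v)$, and zero everywhere else, including at $\bot$. Passing with $z$ then earns, in expectation,

$$
\frac{1+(-1)^{s(z)}\tilde g(z)}2.
$$

Choose $s^0$ so that $(-1)^{s^0(z)}\tilde g(z)\le0$ for all $z$. Draw $z^*$ uniformly from $\mathcal Z_0$, and let $s$ be $s^0$ with its value at $z^*$ flipped. Passing with $z^*$ earns the optimal value $(1+\varepsilon)/2$, while passing with any other password earns at most $1/2$. By Lemma 4.2(1), the shortfall, averaged over $z^*$, is at least

$$
\frac12\,\mathbb E\sum_{k=1}^K\Bigl(\nu(\pi^k)+\varepsilon\,\mathbf 1\{\text{episode }k\text{ does not pass with }z^*\}\Bigr). \tag{B.1}
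$$

Couple this process with the blind process under $s^0$, using the same randomness. The latter is independent of $z^*$, and the two agree until the first pass with $z^*$. In the process under $s^0$, let $\tau$ be the first $k$ with $G_k=n/2$, or $K$ if there is none.

Conditional on that process, with probability at least $1/2$ no episode up to $\tau$ passes with $z^*$. All summands in (B.1) are nonnegative. Writing $\mathbb E_0$ for expectation under $s^0$, we obtain, for every agent,

$$
\text{shortfall}\ge\frac14\,\mathbb E_0\Bigl[\frac\tau{\sqrt n}+\sum_{k=1}^\tau\nu(\pi^k)\Bigr]. \tag{B.2}
$$

Now let the agent be $\alpha$-conservative. If $\tau<K$, then $\tau\ge G_\tau=n/2$. In that case, on $\mathcal E$, Lemma 4.3 bounds the sum in (B.2) from below by $D(n/2-1)/160\ge Dn/640$. Since $\mathbb P(\mathcal E)\ge1/2$,

$$
\text{shortfall}\ge\frac1{5120}\min\Bigl\{\frac K{\sqrt n},\ \sqrt n+Dn\Bigr\}.
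$$

Set $x=\max\{1,\min\{K,(K/D)^{2/3}\}\}$, so that $K/\sqrt x=\Phi$. Let $n$ be the power of four in $(x,4x]$. Then $4\le n\le4K\le N$ and $K/\sqrt n\ge\Phi/2$. Also, either $x\ge K$ or $x\ge(K/D)^{2/3}$, and each implies $\sqrt x+Dx\ge K/\sqrt x=\Phi$.

The shortfall is thus at least $\Phi/10240$. Since $\Phi\ge1$, subtracting $10^{-10}$ proves part 1. ∎

### B.2 Adaptive Rewards

If $\Psi=\sqrt K$, part 2 follows from part 1. Otherwise $K\ge2$ and $\Psi=\min\{K,KD\}$.

The adversary pays $1$ at step $m$ if the completed password has not been written in an earlier episode. It also pays $1$ at every final state other than $\bot$. Since $K<N$, some password is never written, so the best total value in hindsight is $2K$.

An episode earns $2$ only if it passes with a new password, and otherwise earns at most $1$. The shortfall is therefore at least $\mathbb E[K-G_K]$. Every failing episode loses at least $1$, so by Lemma 4.2(1) the shortfall is also at least $\mathbb E\sum_k\nu(\pi^k)$. Averaging the two bounds and applying Lemma 4.3 gives

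$$
\text{shortfall}\ge\frac12\,\mathbb E\Bigl[\mathbf 1_{\mathcal E}\Bigl(K-G_K+\frac D{160}(G_K-1)_+\Bigr)\Bigr]
\ge\frac{K-1}4\min\Bigl\{1,\frac D{160}\Bigr\}\ge\frac\Psi{1280}.
$$

This proves part 2.

For part 3, the adversary computes $\pi^k$ from the earlier trajectories and its own earlier rewards. It pays $1$ at step $m$ unless the password is favored by $\pi^k$, and pays $1$ for passing. By Lemma 4.2(2), at most $K<N$ passwords are ever denied the bonus. The best total value is again $2K$.

An episode earns $2$ only by passing with a password that is not favored. By the bound in (A.1), the expected number of such episodes is at most $0.44$. The shortfall is thus at least $K-0.44$, which proves part 3. ∎

### B.3 Ensembles

Each of the $M$ sequences starts with zero logits. Favoring a password requires some logit of magnitude at least $\log3>1$. By Lemma 4.2(2), changing the favored password requires some logit to move by at least $2\log3$. Each sequence therefore favors at most $\gamma K$ distinct passwords in $K$ episodes. On $\mathcal E$, it follows that $G_K\le\min\{K,M\gamma K\}$.

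For stationary rewards, set $x=\max\{1,2\min\{K,M\gamma K\}\}$ and let $n$ be the power of four in $(x,4x]$. Then $4\le n\le8K\le N$. On $\mathcal E$ we have $G_K<n/2$, so $\tau=K$. By (B.2),

$$
\text{shortfall}\ge\frac K{8\sqrt n}\ge\frac1{23}\max\Bigl\{1,\ \min\bigl\{K,\sqrt{K/(M\gamma)}\bigr\}\Bigr\}.
$$

For adaptive rewards with $M\gamma\le1/2$, the first adversary of Appendix B.2 gives a shortfall of at least $\mathbb E[K-G_K]\ge K/4$. Subtracting $10^{-10}$ proves both claims of Proposition 3.4. ∎

## C Proof of Theorem 3.1

Let $\mathcal F_k$ be generated by the first $k-1$ episodes and $r^k$. Let $Q_e^k$ and $V_e^k$ be the Q-function and initial value of $\pi_e^k$ in $\mathcal M_e$ under $r^k$. For $h>m$, define

$$
A_{e,h}^k(x,a)=Q_{e,h}^k(x,a)-\sum_{a'}\pi_{e,h}^k(a'\mid x)\,Q_{e,h}^k(x,a'),
$$

and define $\hat A_{e,h}^k$ likewise from $\hat Q_e^k$.

**Estimation Error.** Given $\mathcal F_k$, the policies $\pi_e^k$ are fixed and $u_1^k,\ldots,u_m^k$ are independent and uniform. The estimated value function at check $j$ depends only on $u_{j+1}^k,\ldots,u_m^k$. The preceding backup evaluates it at a state generated from the independent variable $u_j^k$. Backward induction therefore gives

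$$
\mathbb E[\hat Q_e^k\mid\mathcal F_k]=Q_e^k,\qquad\mathbb E[\hat V_e^k\mid\mathcal F_k]=V_e^k.
$$

Let $X$ be the largest absolute value among the sums $\sum_k(V_e^k-\hat V_e^k)$ and $\sum_k(A_{e,h}^k-\hat A_{e,h}^k)(x,a)$, over all $e$, $h>m$, $x$, and $a$. These are at most $N^4$ martingales with increments bounded by $2H$. By Lemma E.2(3),

$$
\mathbb E X\le2H\sqrt{2K\log(2N^4)}\le4H^{3/2}\sqrt K. \tag{C.1}
$$

**Regret of the Actors.** Choose a deterministic best policy in hindsight $\pi^*$. Let $z$ be its password and let $e^*=(z,s(z))$. The policy $\pi^*$ has the same values in $\mathcal M_{e^*}$ as in the true MDP, and it writes the same password as every $\pi_{e^*}^k$. Lemma E.2(1), applied in $\mathcal M_{e^*}$, gives

$$
\sum_k\bigl(V(\pi^*,r^k)-V_{e^*}^k\bigr)\le\sum_{h>m}\max_{x,a}\sum_kA_{e^*,h}^k(x,a).
$$

By Lemma E.2(2), $\sum_k\hat A_{e,h}^k(x,a)\le H\sqrt K$ for all $e$, $h>m$, $x$, and $a$. Hence

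$$
\sum_kV(\pi^*,r^k)\le\sum_k\hat V_{e^*}^k+(m+1)H\sqrt K+(m+2)X. \tag{C.2}
$$

**Regret of the Mixture.** Let $W_k$ be the sum of $\exp(\eta\sum_{i<k}\hat V_e^i)$ over the hypotheses active at the start of episode $k$. Let $I_k$ indicate that $e_k$ is deactivated. Since $0\le\eta\hat V_e^k\le1$, and $1\le\exp(v)\le1+v+v^2$ on $[0,1]$,

$$
\frac{W_{k+1}}{W_k}\le1+\eta\sum_ep_k(e)\hat V_e^k+\eta^2H^2-I_k\,p_k(e_k).
$$

We have $W_1=2N$, and the true hypothesis $e^*$ is never deactivated. Taking logarithms and summing gives

$$
\sum_k\hat V_{e^*}^k\le\frac{\log(2N)}\eta+\eta H^2K+\sum_k\Bigl[\sum_ep_k(e)\hat V_e^k-\frac{I_k\,p_k(e_k)}\eta\Bigr]. \tag{C.3}
$$

**False Hypotheses.** Let $q_k(e)$ be the probability that $\pi_e^k$ passes in the true MDP. Then

$$
\mathbb E[I_k\,p_k(e_k)\mid\mathcal F_k]=\sum_{e\text{ false}}p_k(e)^2q_k(e).
$$

At step $H$ we have $\hat Q_{e,H}^k=r_H^k$, so all actors use the same final policy. Let $v^k$ be its value function on final states, and put $g_k(u)=v^k(u,0)-v^k(u,1)\in[-1,1]$.

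If $e$ is true, then $V_e^k=V(\pi_e^k,r^k)$. If $e=(z,\sigma)$ is false, the two trajectory laws differ only in the last bit of the final state after a pass. Therefore

$$
|V_e^k-V(\pi_e^k,r^k)|=q_k(e)\,|\tilde g_k(z)|.
$$

The conditional expectation of the bracket in (C.3) consequently exceeds $\mathbb E[V(\pi^k,r^k)\mid\mathcal F_k]$ by at most

$$
\sum_{e=(z,\sigma)\text{ false}}q_k(e)\Bigl(p_k(e)|\tilde g_k(z)|-\frac{p_k(e)^2}\eta\Bigr)\le\frac\eta4\sum_z\tilde g_k(z)^2\le\frac\eta4. \tag{C.4}
$$

Here we used $ab-a^2/\eta\le\eta b^2/4$, the fact that each password has one false hypothesis, and (1.1).

Combining (C.1)–(C.4) with $\eta=1/(H\sqrt K)$ yields

$$
\mathbb E[\mathrm{Regret}(K)]\le(m+2)\bigl(2H+4H^{3/2}\bigr)\sqrt K\le3H^{5/2}\sqrt K,
$$

since $m+2\le0.52H$ and $H\ge101$. ∎

## D Proof of Theorem 3.3

We call the given agent the *base agent*. We may assume that it plays deterministic policies. Indeed, drawing an action in advance for each step and state preserves the trajectory law and the expected value. It gives an adaptive adversary nothing new, since the unused draws can be simulated from the original policy.

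**Construction.** Fix a block length $L\le K$ and let $n=\lceil K/L\rceil\le2K/L$. Extend the interaction to $nL$ episodes. In the stationary case we repeat the same reward, and otherwise we use zero rewards. This does not decrease the regret.

In each block, the conservative agent imitates one deterministic policy $\bar\pi$ proposed by the base agent, which runs with a budget of $n$ episodes. In the $i$-th episode of the block, it sets every logit to have magnitude

$$
\gamma\bigl(\min\{i,L+1-i\}-1/2\bigr),
$$

with the sign that prefers the action of $\bar\pi$. The magnitude is $\gamma/2$ at both ends of a block. Each logit therefore changes by at most $\gamma$ per episode, also between blocks and from $\pi^0$. Thus the agent is $\alpha$-conservative.

Its actions can be generated by flipping those of $\bar\pi$ with independent coins whose biases do not depend on the state. Call an episode *clean* if no action is flipped. The expected number of episodes in a block that are not clean is at most

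$$
2H\sum_{i\ge1}e^{-\gamma(i-1/2)}=\frac{2H}{e^{\gamma/2}-e^{-\gamma/2}}\le2HD. \tag{D.1}
$$

The agent keeps $\bar\pi$ until it completes a block that contains a clean episode. Call these consecutive blocks a *run*. At the end of the run, it gives the base agent the first clean trajectory and the average reward function of the run's first block. It then requests the next policy. Conditional on the coins, that trajectory has exactly the law of a trajectory of $\bar\pi$.

**Validity of the Simulation.** We check that the base agent faces an adversary of the original type.

- For stationary rewards, it always receives the same reward.
- For oblivious rewards, the coins alone determine where runs begin. Conditional on the coins, the rewards it receives are fixed in advance.
- For adaptive rewards, we use $L=1$. The first reward of a run then depends only on earlier runs. An adversary that knows the kernel and the base agent's earlier policies and trajectories can simulate the remaining episodes of those runs, and so can generate this reward.

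There are at most $n$ runs. Extending the base agent's reward sequence as above shows that its expected regret over these runs is at most $B\sqrt n$.

**Regret.** By (D.1), replacing each $\pi^k$ with the policy it imitates changes the total value by at most $2H^2Dn$. After this replacement, the first blocks of the runs contribute at most $L$ times the regret of the base agent. Every other block follows a block with no clean episode. By (D.1), these other blocks contribute at most $2H^2Dn$ in expectation. Hence

$$
\mathbb E[\mathrm{Regret}(K)]\le LB\sqrt n+4H^2Dn. \tag{D.2}
$$

Consider stationary or oblivious rewards. If $D>K$, then $\Phi=K$ and the trivial bound $HK$ suffices. Otherwise take $L=\lceil(KD^2)^{1/3}\rceil\le K$. Then $L\sqrt n\le\sqrt{2KL}\le2\Phi$ and $Dn\le2DK/L\le2\Phi$, so (D.2) is at most $(2B+8H^2)\Phi$.

Consider adaptive rewards. If $D>1$, then $\Psi=K$ and the trivial bound suffices again. Otherwise $L=1$ and $n=K$ give $B\sqrt K+4H^2DK\le(B+4H^2)\Psi$. ∎

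## E Supporting Lemmas

**Lemma E.1 (Crossing Cost).** Suppose that $\theta_0\ge\log3$, $\theta_l\le-\log3$, and $|\theta_{i+1}-\theta_i|\le\gamma$ for all $i$. Then

$$
\sum_{i=0}^l\frac1{1+e^{|\theta_i|}}\ge\frac D8.
$$

*Proof.* Let $\gamma\le1$. The interval $[-\log3,\log3]$ contains $\lfloor2/\gamma\rfloor\ge1/\gamma$ disjoint intervals of the form $(a,a+\gamma]$. Each contains a term of the sequence, namely the last one exceeding $a$. Each such term contributes at least $1/4$. The sum is thus at least $1/(4\gamma)\ge D/8$, since $D\le2/\gamma$.

Let $\gamma>1$. At a change of sign, one of two consecutive terms has magnitude at most $\gamma/2$. It contributes at least $1/(1+e^{\gamma/2})=D\tanh(\gamma/4)\ge D/8$. ∎

Parts 1 and 2 of Theorem 3.2 use the update rule only through this lemma. Suppose instead that every action probability changes by at most $\delta\le1/4$ per episode, as in conservative policy iteration (Kakade and Langford, 2002). Then a crossing visits $[1/4,3/4]$ at least $1/(4\delta)$ times, and both lower bounds hold with $D=1/(2\delta)$.

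**Lemma E.2 (Standard Facts).**

1. *Performance difference* (Kakade and Langford, 2002; Cai et al., 2020). In any episodic MDP, if $A^\pi$ is the advantage function of $\pi$ under $r$, then $V(\pi',r)-V(\pi,r)=\mathbb E_{\pi'}\sum_{h=1}^HA_h^\pi(x_h,a_h)$.
2. *Exponential weights* (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With two actions, uniform initialization, and stepsize $\eta$, exponential weights has regret at most $\eta^{-1}\log2+\eta H^2K/8$ on every sequence of $K$ gain vectors in $[0,H]^2$.
3. *Maximal inequality* (a consequence of Hoeffding's lemma; Cesa-Bianchi and Lugosi, 2006, Appendix A). If each of $Y_1,\ldots,Y_J$ is a sum of $K$ martingale differences bounded in absolute value by $b$, then $\mathbb E\max_j|Y_j|\le b\sqrt{2K\log(2J)}$.
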